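# Six Dimensions for Planar Graphs: The Exact Cost of Identifying Adjacency in Pure Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure transformers simulate the Weisfeiler–Leman algorithm with *adjacency-identifying* embeddings, under which the largest attention scores of each node fall exactly on its neighbors. Müller and Morris (2024) construct such embeddings in dimension $2n+1$ for graphs with $n$ nodes. We determine the least possible dimension for several standard classes of sparse graphs. It is exactly $4$ for outerplanar graphs, $6$ for planar graphs, $w+3$ for graphs of treewidth at most $w$ when $w\ge3$, and $3d$ for $d$-degenerate graphs. The lower bounds constrain the dimension of the attention head, whatever the positional encoding. Below these dimensions, approximating neighborhood averaging to error $\varepsilon$ requires scores that grow polynomially in $1/\varepsilon$, while at these dimensions logarithmic growth suffices. For transformers on $k$-tuples, the optimal head dimension is larger by exactly $k-1$. As a consequence, a transformer of width $9$ with one head simulates the $1$-WL on planar graphs of any given size.

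## 1 Introduction

A pure transformer has no message passing and no attention bias, so it must read the edges of a graph from its tokens (Kim et al., 2022). Müller and Morris (2024) isolated a property that makes this possible. They call node embeddings *adjacency-identifying* if, for suitable weights, the attention scores of every node are maximal precisely at its neighbors. One head can then average over neighborhoods. This property underlies their hierarchy of transformers, the $k$-GT, which is aligned with the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL).

Their embeddings use all Laplacian eigenvectors and have dimension $2n+1$. Hence, the width in their guarantees grows linearly with the graph, even for trees and molecules. Simply dropping eigenvectors is known to lose expressive power (Bechler-Speicher et al., 2026; Flora et al., 2026).

**Present work.** We study the following question.

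> *How many dimensions does an attention head need to find the neighbors of every node?*

In Section 3, we answer it with matching constructions and lower bounds; see Table 1. For the sparse classes, the answer depends on neither the number of nodes nor the maximum degree. In Section 4, we extend the lower bounds to approximate attention, determine the optimal head dimension at every order $k$, and derive transformers whose width is independent of $n$.

*Table 1: Optimal dimensions. Every entry is both an upper and a lower bound.*

| Graph class | Embedding and head dimension | Head dimension at order $k$ |
|---|---|---|
| Outerplanar | $4$ | $k+3$ |
| Planar | $6$ | $k+5$ |
| Treewidth at most $w$, for $w\ge3$ | $w+3$ | $w+k+2$ |
| $d$-degenerate, for $d\ge1$ | $3d$ | $3d+k-1$ |

**Related work.** Kim et al. (2022) use orthonormal node identifiers, which need $n$ dimensions. Zhou et al. (2024) simulate the plain $k$-WL in width $O(k)$ using node indices, since its attention patterns only test equality. Siraudin and Morris (2026) build graph autoencoders on adjacency-identifying Laplacian encodings.

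For maximum degree $\Delta$, cyclic polytopes (Gale, 1963) give heads of dimension $2\Delta$. Sanford et al. (2023) use these polytopes for sparse averaging. Chanpuriya et al. (2021) multiply two such constructions to obtain a matrix of rank $O(a^2)$ for arboricity $a$. That matrix is nonnegative and vanishes exactly on the edges, so it yields adjacency-identifying embeddings of dimension $O(d^2)$ for $d$-degenerate graphs. It is the best published bound for this class that we know.

In discrete geometry, Maehara et al. (1988) embed every tree on a sphere in $\mathbb R^3$ so that its edges are the farthest pairs. This is the case $d=1$ of the construction in Theorem 3. Kotlov et al. (1997) and Kang et al. (2011) use circle representations to describe planar graphs by inner products. Their notions leave the score of a node with itself unconstrained, which attention does not allow, and the latter does not require neighbors to tie. Our lower bounds use the classical L-matrix criterion (Klee et al., 1984). Our contribution there is to find sparse graphs on which it matches the constructions.

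## 2 Background

Graphs are finite and simple. Input graphs have no isolated nodes. We write $N(u)$ for the neighborhood of $u$, so $u\notin N(u)$. A graph is *$d$-degenerate* if its nodes can be ordered so that each has at most $d$ earlier neighbors.

A *head of dimension $r$* consists of queries $q_u\in\mathbb R^r$ and keys $\kappa_v\in\mathbb R^r$. Its *scores* and *gaps* are
$$S(u,v)=\langle q_u,\kappa_v\rangle,\qquad g(u,v)=\max_xS(u,x)-S(u,v).$$
The head *selects neighbors* if $g(u,v)=0$ holds exactly when $v\in N(u)$.

Following Müller and Morris (2024), an embedding $P\in\mathbb R^{n\times r}$ is *adjacency-identifying* if the scores $S=PWP^T$ select neighbors for some matrix $W$. Here, $W$ combines the query and key weights. The embedding is *node-identifying* if, for some $W$, each row of $S$ is maximal only on the diagonal. Their "sufficiently" identifying embeddings approximate exact ones of the same dimension, so our bounds also cover them.

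We say that a class $\mathcal C$ has **optimal dimension $r$** if both of the following hold.

1. There is one $r\times r$ matrix $W$ with which every graph in $\mathcal C$ has an adjacency-identifying embedding of dimension $r$.
2. On some graph in $\mathcal C$, no head of dimension less than $r$ selects neighbors.

Thus, the upper bound covers the whole embedding. The lower bound applies even if queries and keys are computed from arbitrarily wide embeddings.

For a tuple $\mathbf u\in V(G)^k$, let $\phi_j(\mathbf u,x)$ be the tuple with $u_j$ replaced by $x$. These tuples are the *$j$-neighbors* of $\mathbf u$, and those with $x\in N(u_j)$ are *local*. The *atomic type* $\operatorname{atp}(\mathbf u)$ records the equalities and edges among the entries of $\mathbf u$.

The $1$-WL starts from the node labels and repeatedly refines each color by the multiset of neighboring colors. For $k\ge2$, the $\delta$-$k$-WL starts from the labels and atomic types of tuples. It refines each color by the multisets of colors of all $j$-neighbors and of the local $j$-neighbors, for every $j$. It is strictly stronger than the $k$-WL (Morris et al., 2020).

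## 3 Dimension of adjacency-identifying embeddings

Here, we state the three main results and explain their constructions. All lower bounds are proved in Appendix A.

### 3.1 Planar graphs

A planar graph is the tangency graph of a packing of discs. The inversive distance of two discs is a bilinear form in four coordinates. It equals $1$ for tangent discs and exceeds $1$ for disjoint ones. However, a disc has inversive distance $-1$ to itself, so a head that minimizes this quantity attends to its own token.

We repair the diagonal with a proper four-coloring, whose colors we place at the vertices of a regular tetrahedron. This adds three dimensions, and a normalization removes one. A planar graph with eleven nodes shows that the result is optimal.

**Theorem 1.** *Planar graphs have optimal dimension $6$. Outerplanar graphs have optimal dimension $4$.*

See Appendix B for the construction.

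### 3.2 Graphs of bounded treewidth

For treewidth $w$, we give each bag of a tree decomposition an orthonormal frame of $w+1$ vectors. Between adjacent bags, one vector tilts slightly into three auxiliary dimensions. We choose the tilts so that their second-order effects have the same sign along every path of the decomposition.

**Theorem 2.** *For every $w\ge3$, graphs of treewidth at most $w$ have optimal dimension $w+3$. The upper bound holds for all $w\ge1$.*

See Appendix C for the construction.

### 3.3 Degenerate graphs

A $d$-degenerate graph is a union of $d$ forests, and a forest needs only three dimensions. Concatenating the forest embeddings fails, because a sum of gaps vanishes on the intersection of the forests, whereas we need their union.

Instead, we find a forest $F$ and an order of the nodes in which the edges of $F$ do not cross. Three new coordinates then dominate the scores of certain pairs, determined by the order, and the only edges among these pairs are those of $F$. On all remaining edges, the embedding of $G-F$ stays in control.

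**Theorem 3.** *For every $d\ge1$, the $d$-degenerate graphs have optimal dimension $3d$. Moreover, each such graph admits distinct unit vectors $p_v\in\mathbb R^{3d}$ and a number $c\in(0,1)$ such that*
$$\langle p_u,p_v\rangle\ge-c,\quad\text{with equality if and only if }uv\in E(G).\tag{1}$$

Hence, the same embedding is adjacency-identifying with $W=-I$ and node-identifying with $W=I$. Geometrically, every $d$-degenerate graph is the graph of farthest pairs of a point set on a sphere in $\mathbb R^{3d}$, and $3d$ cannot be lowered. See Appendix D for the construction.

For comparison, without sparsity the bound $2n+1$ can only be improved by a factor of about two.

**Proposition 4.** *For $n\ge2$, the class of all graphs with $n$ nodes has optimal dimension $n-1$.*

## 4 Consequences for pure transformers

Throughout this section, $\mathcal C$ is a class from Table 1 and $r$ is its optimal dimension.

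### 4.1 Softmax attention

Let $D^{-1}A$ be the row-normalized adjacency matrix. If a head selects neighbors on a fixed graph, then scaling its scores by $O(\log(1/\varepsilon))$ brings $\operatorname{softmax}(S)$ within $\varepsilon$ of $D^{-1}A$. With one dimension fewer, the required scores can be exponentially larger; see Appendix A for the proof.

**Theorem 5.** *There is a graph $H\in\mathcal C$, with $n$ nodes, such that the following holds for $0<\varepsilon\le1/(3n)$. If a head of dimension less than $r$ approximates $D^{-1}A$ entrywise within $\varepsilon$ after the softmax, then*
$$\max_{u,v}g(u,v)\ge\frac{\big(6(r+1)n\varepsilon\big)^{-1/(r+1)}}{2(r+1)}.$$

### 4.2 Higher-order heads

The $k$-GT forms the token of a tuple by projecting the concatenated node embeddings and adding an embedding of the atomic type. A head on these tokens therefore has keys
$$\kappa(\mathbf v)=\kappa_0(\operatorname{atp}(\mathbf v))+\sum_{i=1}^k\kappa_i(v_i),\tag{2}$$
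and queries of the same form. Conversely, every such head arises from sufficiently wide node embeddings. We call it a head of *order $k$*.

**Theorem 6.** *Let $1\le j\le k$. The least dimension in which every graph in $\mathcal C$ has a head of order $k$ whose row maxima are exactly the local $j$-neighbors is $r+k-1$.*

See Appendix E for the proof.

### 4.3 Simulating Weisfeiler–Leman

Finally, our embeddings give the simulations of Müller and Morris (2024) at a width independent of $n$; see Appendix F for the proof.

**Corollary 7.** *Fix $n$, a finite label set, and $t\ge0$. There is a standard transformer with $t+1$ layers, one head, and width $r+3$ whose first output coordinate injectively encodes the $1$-WL color at iteration $t$, simultaneously on all labeled $n$-node graphs in $\mathcal C$. For $k\ge2$, the same holds for the $\delta$-$k$-WL with $2k$ heads and width $k(r+5)+1$. The feed-forward networks copy the identifying coordinates and otherwise ignore them.*

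## 5 Conclusion

We determined how far the dimension of adjacency-identifying embeddings can be reduced on outerplanar, planar, bounded-treewidth, and degenerate graphs, and the optimal head dimension at every order.

The results have three limitations. First, the embeddings have real coordinates and may have very small positive gaps. We make no claim about finite precision or learnability. Second, the lower bounds concern one head that finds the neighbors, not arbitrary deep computations. Third, the embeddings are not permutation-equivariant, although the simulated colors are. This cannot be avoided, since an equivariant embedding of a single edge has two equal rows.

We leave open the optimal dimension for treewidth two, which is $4$ or $5$. It is also open whether approximate attention with unbounded scores can beat the dimensions in Table 1.

## A Lower bounds

### A.1 Certificates

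Let $T\subseteq V(H)$ and $\lambda\in\mathbb R^T$. A node $u$ *detects* $\lambda$ if $\lambda$ has a nonzero entry on $T\setminus N(u)$ and all such entries have the same sign. We call $T$ a *certificate* if every nonzero $\lambda$ is detected by some node.

**Lemma 8.** *If $T$ is a certificate, then every head that selects neighbors has dimension at least $|T|-1$.*

*Proof.* In smaller dimension, the keys of $T$ are affinely dependent. Thus, some $\lambda\ne0$ satisfies $\sum_v\lambda_v=0$ and $\sum_v\lambda_v\kappa_v=0$. It follows that
$$\sum_{v\in T}\lambda_v\,g(u,v)=0\quad\text{for every node }u.\tag{3}$$
If $u$ detects $\lambda$, this sum has a nonzero term and all its nonzero terms have the same sign, a contradiction. ∎

The next lemma gives the lower bounds in Theorems 1–3 and Proposition 4.

**Lemma 9.** *There are graphs without isolated nodes that have certificates of the following sizes.*

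1. *A planar graph of treewidth $3$, with size $7$.*
2. *An outerplanar graph, with size $5$.*
3. *For $w\ge3$, a graph of treewidth at most $w$, with size $w+4$.*
4. *For $d\ge1$, a $d$-degenerate graph, with size $3d+1$.*
5. *For $n\ge2$, the complete graph $K_n$, with size $n$.*

*Proof.* (1) Start with a $K_4$ on $o,b_1,b_2,b_3$. Add a node $o'$ adjacent to $b_1,b_2,b_3$. For each $i$, add a node $b_i'$ adjacent to $o$ and to both $b_l$ with $l\ne i$. Then add a node $b_i''$ adjacent to $b_i'$ and to both $b_l$ with $l\ne i$. Each step inserts a node into a triangular face, so the graph is a planar $3$-tree.

Let $T=\{o,b_1,b_2,b_3,b_1',b_2',b_3'\}$. The relevant non-neighborhoods are as follows.

| $u$ | $T\setminus N(u)$ |
|---|---|
| $o$ | $\{o\}$ |
| $b_i$ | $\{b_i,b_i'\}$ |
| $o'$ | $\{o,b_1',b_2',b_3'\}$ |
| $b_i''$ | $\{o,b_i\}\cup\{b_l':l\ne i\}$ |

Suppose that $\lambda\ne0$ is undetected. The first row gives $\lambda(o)=0$. By the second, $\lambda(b_i)$ and $\lambda(b_i')$ are both zero or have opposite signs. Hence, the three numbers $\lambda(b_i')$ are not all zero, and by the third row both signs occur among them. One sign occurs exactly once. By symmetry and negation, assume $\lambda(b_1')<0$ and $\lambda(b_2'),\lambda(b_3')\ge0$. Then $\lambda(b_1)>0$, so $b_1''$ detects $\lambda$, a contradiction.

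(2) Start with a triangle $a,b,c$. Add $a'$ adjacent to $b,c$, add $b'$ adjacent to $a,c$, and add $c'$ adjacent to $a,b$. Finally, add $c''$ adjacent to $b,c'$. Each node is attached to an outer edge, so the graph is outerplanar.

Let $T=\{a,b,c,b',c'\}$. The nodes $a,b,c,a',c''$ have the non-neighborhoods
$$\{a\},\quad\{b,b'\},\quad\{c,c'\},\quad\{a,b',c'\},\quad\{a,c,b'\}$$
in $T$. If $\lambda$ is undetected, then $\lambda(a)=0$. By the last three sets, any two of $\lambda(c),\lambda(c'),\lambda(b')$ are both zero or have opposite signs. Thus, all three vanish, and the second set gives $\lambda(b)=0$.

(3) To the graph in (1), add $w-3$ nodes adjacent to all other nodes, and include them in $T$. Each raises the treewidth by at most one. If $\lambda$ is nonzero at a new node, that node detects it. Otherwise, (1) applies.

(4) Add nodes in the following order.

- Take pairwise nonadjacent nodes $u_0,\dots,u_d$.
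- Add a set $X$ of $2d+1$ nodes, each adjacent to $u_1,\dots,u_d$.
- For $1\le i\le d$, add $c_i$ adjacent to all $u_l$ with $l\in\{0,\dots,d\}\setminus\{i\}$.
- For each $Y\subseteq X$ with $1\le|Y|\le d$, add a node with neighborhood $Y$.

This order shows that the graph is $d$-degenerate. Let $T=X\cup\{c_1,\dots,c_d\}$ and $\lambda\ne0$. If $\lambda(c_i)\ne0$, then $u_i$ detects $\lambda$. Otherwise, $\lambda$ is supported on $X$. If only one sign occurs, then $u_0$ detects it. If both occur, one of them occupies a set $Y$ of at most $d$ nodes, and the node with neighborhood $Y$ detects $\lambda$.

(5) Take $T=V(K_n)$. Any $u$ with $\lambda_u\ne0$ detects $\lambda$. ∎

### A.2 Approximate attention

*Proof of Theorem 5.* Take $H$ and $T$ from Lemma 9, and put $m=|T|=r+1$. Write $\pi=\operatorname{softmax}(S)$, so that $g(u,v)=\ln(\max_x\pi_{ux}/\pi_{uv})$. For $v\in N(u)$,
$$g(u,v)\le\ln\frac{1/\deg u+\varepsilon}{1/\deg u-\varepsilon}\le\ln\frac{1+n\varepsilon}{1-n\varepsilon}\le3n\varepsilon.$$
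For $v\notin N(u)$, we have $g(u,v)\ge\ln(1/(n\varepsilon))>1$. In particular, the largest gap $\Lambda$ exceeds $1$.

The keys of $T$ are affinely dependent, so (3) holds for some $\lambda$ with $\max_v|\lambda_v|=1$. Put $K=2m\Lambda$. Among the $m+1$ intervals $(K^{-l-1},K^{-l}]$ with $0\le l\le m$, one contains no $|\lambda_v|$. Fix this $l$, which is at least $1$. Call an entry *large* if its absolute value exceeds $K^{-l}$. All other entries have absolute value at most $K^{-l-1}$.

Some node $u$ detects the vector of large entries. After negating $\lambda$ if necessary, the large entries on $T\setminus N(u)$ are positive, and there is at least one. Then (3) gives
$$0\ge K^{-l}-m\Lambda K^{-l-1}-3mn\varepsilon=\tfrac12K^{-l}-3mn\varepsilon.$$
Hence, $K^m\ge K^l\ge1/(6mn\varepsilon)$, which is the claim. ∎

## B Embeddings of planar graphs

Let $B$ be a nondegenerate symmetric bilinear form. Vectors $y_v$ form a *$B$-representation* of $G$ if $B(y_u,y_v)\ge0$ for all $u,v$, with equality exactly when $uv$ is an edge. In particular, $B(y_v,y_v)>0$. We first show how to remove one dimension.

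**Lemma 10.** *If $G$ has a $B$-representation in $\mathbb R^{r+1}$, then it has an adjacency-identifying embedding of dimension $r$, with a matrix $W$ that depends only on $B$.*

*Proof.* Put $y=\sum_vy_v$, $s_v=B(y_v,y)>0$, and $\sigma=B(y,y)>0$. The vectors $p_v=y_v/s_v-y/\sigma$ lie in the $B$-orthogonal complement of $y$, which has dimension $r$. They satisfy
$$-B(p_u,p_v)=\frac1\sigma-\frac{B(y_u,y_v)}{s_us_v}.$$
Since $u$ has a neighbor, this is maximal exactly for $v\in N(u)$. By Sylvester's law of inertia, the signature of $B$ on the complement depends only on $B$. In a suitable basis, the restriction of $-B$ is therefore a fixed diagonal matrix $W$. ∎

*Proof of Proposition 4, upper bound.* Take the matrix with $n$ on the diagonal, $0$ on the edges, and $1$ elsewhere. It is positive definite by diagonal dominance, so it is the Gram matrix of vectors in $\mathbb R^n$. Apply Lemma 10. ∎

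We use two classical results. Every planar graph has a proper coloring with four colors (Appel and Haken, 1989). Further, its nodes can be represented by closed discs in the plane with disjoint interiors, such that two discs touch exactly when their nodes are adjacent (Koebe, 1936).

*Proof of Theorem 1, upper bounds.* Let $G$ be planar. Take a disc packing with centers $x_v\in\mathbb R^2$ and radii $\rho_v$, and a proper four-coloring $\chi$. On $\mathbb R\times\mathbb R^2\times\mathbb R$, define
$$B_0\big((a,x,b),(a',x',b')\big)=\tfrac12(ab'+a'b)-\langle x,x'\rangle,\qquad \xi_v=\frac{(1,\ x_v,\ \|x_v\|^2-\rho_v^2)}{\rho_v}.$$
Then
$$B_0(\xi_u,\xi_v)=\frac{\|x_u-x_v\|^2-\rho_u^2-\rho_v^2}{2\rho_u\rho_v}.$$
This equals $1$ on edges, exceeds $1$ on other pairs of distinct nodes, and equals $-1$ for $u=v$.

Let $\zeta_1,\dots,\zeta_4$ be the vectors $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. They have squared norm $3$ and pairwise inner product $-1$. Put $y_v=(\xi_v,\zeta_{\chi(v)})\in\mathbb R^7$, and let $B$ be the direct sum of $B_0$ and the standard inner product. Then $B(y_u,y_v)$ is $0$ on edges, positive on other distinct pairs, and $2$ on the diagonal. Lemma 10 gives dimension $6$.

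Now, let $G$ be outerplanar. Then $G$ has a proper three-coloring $\chi$, and it stays planar after adding a node adjacent to all others. Pack this larger graph. Invert the plane at a boundary point of the new node's disc that lies in no other disc. That disc becomes a half-plane. After a rigid motion, all other discs rest on the horizontal axis, with centers $(x_v,\rho_v)$ and radii $\rho_v$.

Two such discs have disjoint interiors exactly when $(x_u-x_v)^2\ge4\rho_u\rho_v$, and they touch when equality holds. Put $\xi_v=(1,x_v,x_v^2)/(2\rho_v)$, and use the form $B_0=ab'+a'b-2xx'$ on $\mathbb R^3$. Then
$$B_0(\xi_u,\xi_v)=\frac{(x_u-x_v)^2}{4\rho_u\rho_v}$$
is $1$ on edges, larger than $1$ on other distinct pairs, and $0$ on the diagonal. Append $\zeta_{\chi(v)}$, where $\zeta_1,\zeta_2,\zeta_3\in\mathbb R^2$ have squared norm $2$ and pairwise inner product $-1$. This is a representation in $\mathbb R^5$, and Lemma 10 gives dimension $4$. ∎

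## C Embeddings of graphs of bounded treewidth

*Proof of Theorem 2, upper bound.* By Lemma 10, it suffices to find a representation in $\mathbb R^{w+4}$ for a fixed form $B$.

**The decomposition.** We may add nodes and later discard their vectors, so assume that $G$ has at least $w+1$ nodes. Then $G$ has a tree decomposition whose bags have exactly $w+1$ nodes and whose adjacent bags share exactly $w$ nodes (Bodlaender, 1996). Let $G^*$ be the supergraph in which every bag is a clique.

Root the decomposition, and color the nodes of the root bag with $0,\dots,w$. Along each tree edge $f$, one node is replaced by a new one. Give the new node the color of the replaced node, and call this color $\chi(f)$. Every bag then contains each color once.

**Auxiliary vectors.** Call two tree edges *comparable* if they lie on a common path starting at the root. Recursively assign to each tree edge $f$ a closed interval, with midpoint $m_f$ and radius $\rho_f>0$, so that comparable edges get nested intervals and incomparable edges get disjoint ones. On $\mathbb R^3$, put
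$$\beta(\eta,\eta')=\eta_1\eta_3'+\eta_3\eta_1'+2\eta_2\eta_2',\qquad\eta_f=(1,\ m_f,\ \rho_f^2-m_f^2).$$
Then
$$\beta(\eta_f,\eta_{f'})=\rho_f^2+\rho_{f'}^2-(m_f-m_{f'})^2\tag{4}$$
is positive for comparable edges and negative for incomparable ones.

**Frames.** On $\mathbb R^{w+1}\oplus\mathbb R^3$, let $B$ be the direct sum of the standard inner product and $-\beta$. Let $e_0,\dots,e_w$ be the standard basis of the first summand, and regard the $\eta_f$ as vectors in the second. Define
$$X_fz=B(e_{\chi(f)},z)\,\eta_f-B(\eta_f,z)\,e_{\chi(f)}.$$
This operator is skew-adjoint for $B$, so $\exp(\tau X_f)$ preserves $B$. It also fixes $e_i$ for every $i\ne\chi(f)$.

For a bag $Q$, let $U_Q$ be the product of the matrices $\exp(\tau X_f)$ along the path from the root to $Q$, written from left to right. Put
$$y_v=U_Q\,e_{\chi(v)}\qquad\text{for any bag }Q\ni v.$$
This is well defined, because the bags containing $v$ form a subtree with no edge of color $\chi(v)$.

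We show that these vectors represent $G^*$ for small $\tau>0$. Let $i=\chi(u)$ and $j=\chi(v)$. If $i=j$, then $B(y_u,y_v)=1+O(\tau)>0$. If $i\ne j$ and $u,v$ share a bag, then $B(y_u,y_v)=0$.

Otherwise, let $f_1,\dots,f_m$ be the shortest tree path from a bag containing $u$ to a bag containing $v$. Then $\chi(f_1)=i$ and $\chi(f_m)=j$. Put $\sigma_l=-1$ if the path traverses $f_l$ toward the root, and $\sigma_l=1$ otherwise. We have
$$B(y_u,y_v)=B\Big(e_i,\ \prod_{l=1}^m\exp(\sigma_l\tau X_{f_l})\,e_j\Big).$$
Expand in $\tau$. The constant and linear terms vanish. Further, $B(e_i,X_fX_{f'}e_j)$ equals $\beta(\eta_f,\eta_{f'})$ if $\chi(f)=i$ and $\chi(f')=j$, and is zero otherwise. Hence,
$$B(y_u,y_v)=\tau^2\sum_{\substack{l<l'\\ \chi(f_l)=i,\ \chi(f_{l'})=j}}\sigma_l\sigma_{l'}\,\beta(\eta_{f_l},\eta_{f_{l'}})+O(\tau^3).$$
Two edges of the path are comparable exactly when they are traversed in the same direction. By (4), every summand is positive. The sum contains the pair $(1,m)$, so $B(y_u,y_v)>0$ for small $\tau$. Fix a $\tau$ that works for all pairs.

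**Deleting edges.** Order the nodes by the depth of their highest bag, breaking ties arbitrarily. The earlier $G^*$-neighbors of $v$ all lie in the highest bag of $v$. Their vectors are therefore $B$-orthonormal, so varying $y_v$ changes its products with them independently.

Thus, the differential of $y\mapsto(B(y_u,y_v))_{uv\in E(G^*)}$ is block triangular and surjective, and this map is open near $y$. We can therefore perturb $y$ so that the products stay zero on $E(G)$ and become positive on $E(G^*)\setminus E(G)$. A sufficiently small perturbation keeps all other products positive. ∎

## D Embeddings of degenerate graphs

In this section, graphs may have isolated nodes. A *realization* of $G$ in $\mathbb R^r$ is a family of unit vectors satisfying (1) for some $c\in(0,1)$. It is *regular* if the map
$$(\mathbb S^{r-1})^{V(G)}\to\mathbb R^{E(G)},\qquad p\mapsto(\langle p_u,p_v\rangle)_{uv\in E(G)}$$
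has surjective differential there. We begin with forests, for which the placement is due to Maehara et al. (1988). We include a proof for completeness.

**Lemma 11.** *Every forest has a regular realization in $\mathbb R^3$.*

*Proof.* Let the forest have $n$ nodes, and put $\theta=1/(2n)$. Distances below are geodesic distances on $\mathbb S^2$. Consider a rooted tree of height at most $n$, a unit-speed great circle $\gamma$, and $\eta>0$. We claim that the tree has a placement with three properties.

- The root lies at $\gamma(0)$.
- Each node of depth $i$ lies within $\eta$ of $\gamma(i\theta)$.
- Nodes whose depths have opposite parity are at distance at least $\theta$, with equality exactly for edges.

We use induction on the height. Height zero is trivial. For each child $a$ of the root, choose a unit-speed great circle $\gamma_a$ starting at $\gamma(0)$ and staying within $\eta/2$ of $\gamma$, with pairwise different initial directions. Place the subtree of $a$ along $s\mapsto\gamma_a(\theta+s)$ with accuracy $\eta'\le\eta/2$.

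The children are at distance exactly $\theta$ from the root. For small $\eta'$, nodes of depth at least three are farther away. For $a\ne a'$ and $1\le i,i'\le n$, the spherical law of cosines gives
$$\operatorname{dist}\big(\gamma_a(i\theta),\gamma_{a'}(i'\theta)\big)>|i-i'|\theta.$$
Hence, for small $\eta'$, nodes of opposite parity in different subtrees are at distance more than $\theta$. This proves the claim.

Join a new root to one node in each component of the forest, apply the claim with $\eta=1/4$, and delete the root. All distances are at most $3/2<\pi/2$. Now, negate the vectors of odd depth. Nodes of equal parity have positive inner product. Nodes of opposite parity have inner product at least $-\cos\theta$, with equality exactly on edges.

For regularity, assign each edge to its deeper endpoint $v$. The inner product on this edge has nonzero derivative in $p_v$, since the two vectors are not parallel. Ordered by depth, the differential is triangular and surjective. ∎

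Next, consider a partition $V(G)=L\cup R$ and a bijection $z\colon V(G)\to\{1,\dots,n\}$. An edge $uv$ is *forward* if $u\in L$, $v\in R$, and $z_u<z_v$. We call $(L,R,z)$ a *layout* if $R$ is independent and there are no two forward edges $uv,u'v'$ with
$$z_u<z_{u'}<z_v<z_{v'}.\tag{5}$$

**Lemma 12.** *For $d\ge1$, every $d$-degenerate graph has a layout whose set $F$ of forward edges leaves $G-F$ $(d-1)$-degenerate.*

*Proof.* Insert the nodes into a list, following a degeneracy order. For the next node, there are three cases.

- If it has no earlier neighbor, put it in $L$ and insert it anywhere.
- If it has an earlier neighbor in $R$, put it in $L$. Insert it immediately to the left of its rightmost such neighbor.
- Otherwise, put it in $R$. Insert it immediately to the right of its leftmost earlier neighbor.

Let $z$ give the final positions. The set $R$ is independent by construction. In the last two cases, exactly one edge to an earlier neighbor is forward. Hence, each node has at most $d-1$ earlier neighbors in $G-F$.

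When a forward edge is created, its endpoints are consecutive in the list. It therefore cannot form the pattern (5) with an older edge. Later insertions preserve relative positions. ∎

The following lemma restores all forward edges at the cost of three dimensions.

**Lemma 13.** *Let $F$ be the set of forward edges of a layout of $G$. If $G-F$ has a regular realization in $\mathbb R^r$, then $G$ has one in $\mathbb R^{r+3}$.*

*Proof.* Let $p^0$ be the given realization, with parameter $c$.

**Positions.** For $v\in R$, let $a_v$ be the least $z_u$ with $uv\in F$, or $a_v=z_v$ if there is none. For $u\in L$, let $m_u$ be the least $z_v$ with $v\in R$ and $a_v<z_u<z_v$, or $m_u=n+1$ if there is none. For $u\in L$ and $v\in R$ with $z_u<z_v$, the following hold.

- **(a)** If $z_v<m_u$, then $a_v\ge z_u$, with equality exactly when $uv\in F$.
- **(b)** If $z_v=m_u$, then $a_v<z_u$.
- **(c)** If $z_v>m_u$, then $uv\notin F$.

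The first two follow from the definitions. For (c), the node at position $m_u$ has a forward edge starting to the left of $u$. Together with $uv$, it would form the pattern (5).

**Vectors.** Our variables are unit vectors $p_x\in\mathbb R^r$ for all nodes $x$, angles $\varphi_v$ for $v\in R$, and numbers $h_u$ for $u\in L$. Fix $\psi_u=z_u/n$ for $u\in L$.

The *base point* has $p=p^0$ and $\varphi_v=a_v/n$. If there is a node $v$ at position $m_u$ and it is adjacent to $u$, the base value of $h_u$ is $\sin(\psi_u-a_v/n)$. This is positive by (b). Otherwise, the base value is $2$.

Put $c'=c/(1+c)$, $s=\sqrt{1-c'^2}$, and $\alpha=c'/(2cs)$. For small $\tau$, define
$$
\begin{aligned}
P_u&=\big(s_up_u,\ \ \tau^{z_u}(-\sin\psi_u,\cos\psi_u),\ \ -c'+\tau^{z_u+m_u}h_u\big)&&(u\in L),\\
P_v&=\big(\alpha\tau^{2z_v}p_v,\ \ \tau^{z_v}(\cos\varphi_v,\sin\varphi_v),\ \ \gamma_v\big)&&(v\in R),
\end{aligned}
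$$
where $s_u,\gamma_v>0$ make these unit vectors. These two factors are smooth near $\tau=0$, where $s_u=s$ and $\gamma_v=1$.

**Leading terms.** For $u\in L$ and $v\in R$, using $1-\gamma_v=(1-\gamma_v^2)/(1+\gamma_v)$, we obtain
$$
\begin{aligned}
\langle P_u,P_v\rangle+c'={}&\tau^{2z_v}\Big(\alpha s_u\langle p_u,p_v\rangle+c'\,\frac{1+\alpha^2\tau^{2z_v}}{1+\gamma_v}\Big)\\
&+\tau^{z_u+z_v}\sin(\varphi_v-\psi_u)+\tau^{z_u+m_u}h_u\gamma_v.
\end{aligned}
$$
For each pair of distinct nodes, write $\langle P_u,P_v\rangle+c'=\tau^e\,\Phi_{uv}$, with the exponent $e$ from the table below. Each $\Phi_{uv}$ is smooth in $\tau$ and the variables, also at $\tau=0$. In the last four rows, $u\in L$ and $v\in R$.

| Pair | $e$ | $\Phi_{uv}$ at $\tau=0$ |
|---|---|---|
| $u,v\in R$ | $0$ | $1+c'$ |
| $u,v\in L$ | $0$ | $s^2(\langle p_u,p_v\rangle+c)$ |
| $z_v<z_u$ | $2z_v$ | $\frac{c'}{2c}(\langle p_u,p_v\rangle+c)$ |
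| case (a) | $z_u+z_v$ | $\sin(\varphi_v-\psi_u)$ |
| case (b) | $z_u+z_v$ | $\sin(\varphi_v-\psi_u)+h_u$ |
| case (c) | $z_u+m_u$ | $h_u$ |

The second row uses $c'/(1-c')=c$. At the base point, the last column is zero on the edges of $G$ and positive on all other pairs. For the first row, this holds because $R$ is independent. For the next two, it holds because $p^0$ realizes $G-F$. For the last three, it follows from (a)–(c) and the base values, since all angle differences lie in $(-1,1)$.

**Exact ties.** At $\tau=0$ and the base point, the differential of $(\Phi_{uv})_{uv\in E(G)}$ in the variables is block triangular, with three blocks.

- The edges of $G-F$ involve only $p$. Their block is surjective by regularity.
- An edge in case (a) has derivative $1$ in $\varphi_v$ and involves no other variable. Each $v\in R$ has at most one such edge.
- An edge in case (b) has derivative $1$ in $h_u$. No other edge involves $h_u$.

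Hence, the differential is surjective. By the implicit function theorem, for small $\tau>0$ there are values of the variables, tending to the base point as $\tau\to0$, at which $\Phi_{uv}=0$ on all edges. By continuity, all other $\Phi_{uv}$ stay positive and the differential stays surjective.

Thus, the vectors $P_x$ realize $G$ with parameter $c'$. For fixed $\tau>0$, the edge inner products have surjective differential in the variables. By the chain rule, they also have surjective differential in the unit vectors $P_x$, so the realization is regular. ∎

*Proof of Theorem 3, upper bound.* A $1$-degenerate graph is a forest. By Lemmas 11–13 and induction on $d$, every $d$-degenerate graph has a regular realization in $\mathbb R^{3d}$. To obtain distinct vectors, first attach a private leaf to every node, which preserves $d$-degeneracy. The original nodes now have different neighborhoods, so (1) forces different vectors. Finally, discard the leaves. ∎

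## E Higher-order heads

Each class in Table 1 is closed under adding a disjoint edge. We use this in both directions.

*Proof of Theorem 6.* **Upper bound.** Add a disjoint edge $ab$ to $G$, and take a head of dimension $r$ that selects neighbors in this graph. Its gaps factor as $g(u,v)=\langle x_u,y_v\rangle$, where
$$x_u=\big(\max_vS(u,v),\,-q_u\big),\qquad y_v=(1,\kappa_v).$$
For $u,v\in V(G)$, the gaps $g(a,v)$ and $g(u,b)$ are positive. Rescale $x_u$ and $y_v$ by positive factors so that $\langle x_a,y_v\rangle=\langle x_u,y_b\rangle=1$. This preserves all signs.

Identify $V(G)$ with $\{1,\dots,n\}$. The space $Z=x_a^\perp$ has dimension $r$ and contains $y_b$ and all $y_v-y_1$. Let $\bar x_u$ be the orthogonal projection of $x_u$ onto $Z$. In $Z\oplus\mathbb R^{k-1}$, define
$$\kappa(\mathbf v)=\Big(y_{v_j}-y_1+y_b\sum_{i\ne j}v_i^2,\ \ (v_i)_{i\ne j}\Big),\qquad q(\mathbf u)=\big(-\bar x_{u_j},\ \ (2u_i)_{i\ne j}\big).$$
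Both have the form (2). Up to a term depending only on $\mathbf u$, the score is
$$-\langle x_{u_j},y_{v_j}\rangle-\sum_{i\ne j}(u_i-v_i)^2.$$
It is maximal exactly at the local $j$-neighbors of $\mathbf u$.

**Lower bound.** Take $H\in\mathcal C$ with a certificate $T$ of size $r+1$, and add a disjoint edge $a_ib_i$ for each $i\ne j$. Let $\Pi$ be the set of tuples with $v_j\in V(H)$ and $v_i\in\{a_i,b_i\}$ for $i\ne j$. All tuples in $\Pi$ have the same atomic type.

Suppose that a head selects the local $j$-neighbors. For $\mathbf u\in\Pi$, put $f_i(x)=\langle q(\mathbf u),\kappa_i(x)\rangle$. On $\Pi$, the scores of $\mathbf u$ equal $\sum_if_i(v_i)$ plus a constant, and $\Pi$ contains all local $j$-neighbors of $\mathbf u$. Hence, $f_j$ is maximal on $V(H)$ exactly at $N(u_j)$. For $i\ne j$, the function $f_i$ is maximal on $\{a_i,b_i\}$ exactly at $u_i$.

If the dimension is less than $r+k-1$, there is a nonzero pair $(\lambda,\mu)$ with $\sum_{x\in T}\lambda_x=0$ and
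$$\sum_{x\in T}\lambda_x\kappa_j(x)+\sum_{i\ne j}\mu_i\big(\kappa_i(a_i)-\kappa_i(b_i)\big)=0.\tag{6}$$
If $\lambda\ne0$, choose $u_j\in V(H)$ detecting $\lambda$, and negate $(\lambda,\mu)$ if necessary so that $\lambda\ge0$ on $T\setminus N(u_j)$. If $\lambda=0$, choose any $u_j\in V(H)$. Put $u_i=b_i$ if $\mu_i>0$, and $u_i=a_i$ otherwise.

Take the inner product of (6) with $q(\mathbf u)$. The first sum contributes $-\sum_x\lambda_x(\max_{V(H)}f_j-f_j(x))$, which is negative unless $\lambda=0$. The $i$-th term of the second sum contributes a negative number unless $\mu_i=0$. The total is negative, a contradiction. ∎

## F Expressivity of narrow transformers

We follow the strategy of Müller and Morris (2024): attention computes means, degrees turn means into sums, and digits encode multisets.

*Proof of Corollary 7.* Let $k\ge2$. For each graph, fix an adjacency-identifying embedding $p_v\in\mathbb R^r$ for the common matrix $W$, and distinct unit vectors $o_v\in\mathbb R^2$. The token of $\mathbf v$ consists of

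- one color coordinate,
- the $k$ degrees $\deg(v_i)$,
- $2k$ slots, initially zero,
- the vectors $p_{v_i}$ and $o_{v_i}$ for all $i$.

Its width is $k(r+5)+1$. Initially, the color coordinate is an integer whose digits, in a large base, are the $k$ labels and the atomic type. This token is a sum of node terms and an atomic-type term, as in the $k$-GT.

There are finitely many input graphs. At each iteration, enumerate the colors occurring in them, and encode the $l$-th color by $(n+1)^{-l}$. The first layer has zero value matrices, and its feed-forward network converts the initial integer into this code.

In each later layer and for each $j$, use two heads with scores
$$b\sum_{i\ne j}\langle o_{u_i},o_{v_i}\rangle\qquad\text{and}\qquad b\Big(p_{u_j}Wp_{v_j}^T+\sum_{i\ne j}\langle o_{u_i},o_{v_i}\rangle\Big).$$
Their maximizers are all $j$-neighbors and the local $j$-neighbors, respectively. Each head uses the color coordinate as its value and writes into its own slot.

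As $b\to\infty$, the slots converge to the mean codes over these two sets. Multiplying by $n$ and $\deg(u_j)$, respectively, gives the sums. Their digits in base $n+1$ are the multiplicities of the colors. Hence, the limit of the vector formed by the color, degrees, and slots determines the next $\delta$-$k$-WL color.

There are finitely many such limit vectors. Choose a ReLU network that is constant on a small neighborhood of each and outputs the next color code, the degrees, and zero slots. It copies the remaining coordinates. For sufficiently large $b$, every input lands in the correct neighborhood, so the update is exact. Induction over the layers proves the claim.

For $k=1$, omit the vectors $o_v$ and keep only the second head and its slot. The width is then $r+3$. ∎
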